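\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Minimax control of a large dam]{Asymptotically minimax control of a large dam with uncorrelated inflow and convex water costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dam of large capacity $L$ is operated in discrete time. Its inflow is stationary and non-negative, and we know only its mean $m$ and a bound $\sigma^2k$ for the variance of the inflow over $k$ periods. For independent inflows of variance $\sigma^2$ and release $m$, the overflow per period is asymptotic to $\sigma^2/(2L)$. We prove that the worst case is asymptotically $(\pi^{-1}\ln L)^2$ times larger. It is approached by ergodic, pairwise independent inflows with any prescribed marginal distribution of that mean and variance. We also obtain sharp bounds for an inflow that does not change with $L$, and for the content of an infinite dam in heavy traffic. We then solve the limiting minimax control problem in which releases stay within $\delta$ of $m$, where $\delta\to0$ and $\delta L/\ln^2\delta\to\infty$, the damage costs are proportional to $L/\ln^2\delta$, and the water costs are continuous, convex and non-increasing. A rule with two rates and an explicit switching level is asymptotically minimax.
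\end{abstract}
\maketitle

\section{Introduction}

Consider a dam of capacity $L$ in Moran's discrete time setting \cite{Mo}. In period $t$ it receives the inflow $X_t\geq0$, and the operator orders the release $u_t$. The level $L_t\in[0,L]$ obeys
\begin{equation}\label{bal}
L_t=L_{t-1}+X_t-u_t+s_t-w_t,
\end{equation}
where $s_t=(u_t-X_t-L_{t-1})^+$ is the \textit{shortage} and $w_t=(L_{t-1}+X_t-u_t-L)^+$ is the \textit{overflow}. Either of them is called \textit{damage}. A unit of shortage costs $J_1$, and a unit of overflow costs $J_2$. The water cost at level $xL$ is $c(x)$, where $c$ is continuous on $[0,1]$. The objective function is
\begin{equation}\label{obj}
J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\big[J_1s_t+J_2w_t+c(L_t/L)\big].
\end{equation}
In a stationary regime it equals $p_1J_1+p_2J_2+\E c(L_t/L)$, with $p_1=\E s_t$ and $p_2=\E w_t$. A \textit{rule} chooses $u_t\in[m-\delta,m+\delta]$, where $m$ is the mean inflow. It may use all earlier inflows and an independent randomization.

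This criterion comes from Abramov \cite{Ab07,Ab09}. His model is in continuous time, and there $p_1$ and $p_2$ are the probabilities of the two damage states rather than volumes. In \cite{Ab07} the input is Poisson, $J_i=j_iL$, and the outflow has a fixed intensity in the normal state. In \cite{Ab09} the input is compound Poisson and water costs are added. In both papers the optimal load is within $O(1/L)$ of one, the optimal cost stays bounded, and the solution depends on the distributions only through two moments.

Such insensitivity matters because a flow record supplies little more than a mean and a correlogram. It underlies the Gould--Dincer storage formula of hydrology \cite{MPVP}, and the approximation of queues through the variance--time curve \cite{FW,WY}. The insensitivity in \cite{Ab07,Ab09}, however, is derived under independence, which a correlogram cannot confirm. Extremal problems for queues with given moments also usually keep independence; see \cite{Ki1,EHL,WC}. Hajek and He \cite{HH} showed by examples that inputs with a common mean and correlogram can produce very different queues. This leads to two questions.

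\smallskip
$\bullet$ What exactly do the first two moments of the inflow guarantee?

$\bullet$ How should the dam be operated when nothing else is known, and what part do the water costs play?
\smallskip

Fix $m>0$, $\sigma>0$ and an integer $k_0\geq1$. Let $\cX$ be the class of strictly stationary non-negative sequences $X=(X_t)_{t\in\mathbb Z}$ such that
\begin{equation}\label{class}
\E X_0=m,\qquad v(k):=\Var(X_1+\dots+X_k)\leq\sigma^2k\quad(k\geq k_0).
\end{equation}
Fix also \textit{any} distribution $\mu$ on $[0,\infty)$ with mean $m$ and variance $\sigma^2$. It may be compound Poisson, as in \cite{Ab09}, or bounded. Let $\cP\subset\cX$ consist of the stationary ergodic sequences whose terms have distribution $\mu$ and are pairwise independent. Our upper bounds hold over $\cX$, and our lower bounds hold already over $\cP$.

Take first $u_t\equiv m$, so that $p_1=p_2=p(L)$. For independent inflows with distribution $\mu$, squaring \eqref{bal} gives the classical relation $p(L)\sim\sigma^2/(2L)$. We prove that, as $L\to\infty$,
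\begin{equation}\label{head}
\sup_{\cX}p(L)\sim\sup_{\cP}p(L)\sim\frac{\sigma^2}{2L}\Big(\frac{\ln L}{\pi}\Big)^2
\end{equation}
(Theorem \ref{const}). The extremal inflow depends on $L$. For a single inflow in $\cX$, the lower limit of $Lp(L)/\ln L$ is at most $3\sigma^2/(2\pi^2)$, and this constant is also sharp (Theorem \ref{fixed}). For an infinite dam with release $m+\theta$, the largest probability that the content exceeds $x$ is asymptotic to $\min\{1,\sigma^2\ln^2\theta/(4\pi^2\theta x)\}$ as $\theta\downarrow0$ (Theorem \ref{tail}).

Now turn to the second question. In the scaling of \cite{Ab09}, with $J_i=j_iL$ and $\delta=O(1/L)$, the minimax cost grows like $\ln^2L$ (Theorem \ref{orig}). The water costs affect the leading term when $\delta\to0$, $\delta L/\ln^2\delta\to\infty$ and $J_i=j_iL/\ln^2\delta$. In that regime, for convex non-increasing $c$, the minimax cost tends to
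\[
\min_{0<y\leq j_2/(2j_1+2j_2)}\Big[c(1-y)+\frac{\sigma^2j_2}{4\pi^2y}\Big].
\]
The minimizer $y^*$ is unique. It is asymptotically minimax to release $m+\delta$ above the level $(1-y^*)L$ and $m-\delta$ otherwise (Theorem \ref{main}).

The logarithm in \eqref{head} is that of Rademacher and Menshov \cite{Ra,Me}. For uncorrelated inflows, an upper bound of the order $L^{-1}\ln^2L$ follows from the square variation form of their inequality \cite{LL}. Our extremal inflows use pulses of Hilbert kernel shape, as the classical examples for that inequality do. The constant $1/\pi$ is familiar from the related problem of triangular truncation \cite{ACN}. Janson \cite{Ja} showed that pairwise independence does not imply the central limit theorem. Narayanan \cite{Na} constructed pairwise independent signs for which the maximum of $n$ partial sums has mean square of order $n\ln^2n$. What we add are the exact constants for the dam, their attainment by stationary ergodic inflows with an arbitrary marginal distribution, the law for a single inflow, and the solution of the control problem.

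Section \ref{meth} develops the two tools: a covariance inequality, and a construction of pairwise independent inflows. Section \ref{damage} treats $p_1$ and $p_2$ under a constant release, and Section \ref{level} treats the distribution of the level. Section \ref{objective} bounds the objective function from both sides. The control problem is solved in Section \ref{solution}, and Section \ref{linear} works out linear costs.

\section{Methodology of analysis}\label{meth}

Throughout, $\eps\in(0,\frac12)$ is a small parameter. The letter $K$ denotes constants that depend only on $\eps$ and the fixed data. A \textit{test sequence} is a sequence $b=(b_t)$ with values in $[0,1]$ that is jointly stationary with $X$. Put
\[
\nu=\nu(b)=\E(b_1-b_0)^+=\E(b_1-b_0)^-.
\]
Then
\begin{equation}\label{vario}
\E(b_k-b_0)^\pm\leq\nu k,\qquad \E(b_k-b_0)^2\leq\E|b_k-b_0|\leq2\nu k.
\end{equation}

\subsection{Damage as a covariance}

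The first lemma is a stationary version of the known link between two-sided reflection and truncated variation (compare \cite{LM}).

\begin{lem}\label{dual}
Let $X\in\cX$ and $u_t\equiv m+\theta$. The long-run mean shortage $p_1$ and overflow $p_2$ exist, do not depend on the initial level, and satisfy $p_1-p_2=\theta$. There is a test sequence $b$, which is a measurable function of $(X,L)$, such that
\[
\pm\Cov(b_0,X_0)=\min(p_1,p_2)+L\nu+|\theta|\,\E b_0 .
\]
The sign is plus for $\theta\geq0$ and minus otherwise.
\end{lem}

\begin{proof}
Start the dam empty at time $-n$. Its level increases with $n$, and the limit is a stationary solution of \eqref{bal}, as in \cite{Lo}. Two solutions stay ordered, and every difference in their damage reduces the gap between them by the same amount. Hence their total damages differ by at most $L$. Taking expectations in \eqref{bal} gives $p_1-p_2=\theta$.

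Let $\theta\geq0$. Put $b_t=1$ if the first damage in the periods $t,t+1,\dots$ is an overflow, and $b_t=0$ otherwise. Then $b_tw_t=w_t$ and $b_ts_t=0$. If $b_t>b_{t+1}$, then $L_t=L$; if $b_t<b_{t+1}$, then $L_t=0$. Therefore
\[
\E b_0(X_0-m-\theta)=p_2+\E b_0(L_0-L_{-1})=p_2+\E L_0(b_0-b_1)=p_2+L\nu .
\]
For $\theta<0$, interchange overflow and shortage.
\end{proof}

\subsection{Bounds for the covariance}

Let $B$ be a real square integrable sequence that is jointly stationary with $X$. Let $F$, $G$ and $H$ be the spectral measures of the centered sequences $X$ and $B$ and their cross-spectral measure, all on $[-\pi,\pi]$. Then
\begin{equation}\label{spec}
v(k)=\int\frac{\sin^2(k\omega/2)}{\sin^2(\omega/2)}\,dF,\qquad
\E(B_k-B_0)^2=\int4\sin^2(k\omega/2)\,dG,
\end{equation}
and
\begin{equation}\label{CS}
\Big|\int\varphi\psi\,dH\Big|^2\leq\int|\varphi|^2dG\int|\psi|^2dF .
\end{equation}
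For $I\subset[0,\pi]$ write $\langle B\rangle_I=H\{|\omega|\in I\}$. This is the covariance of $B_0$ with the part of $X_0$ carried by these frequencies. It is real, linear in $B$ and additive in $I$. The constant $\pi$ enters both the upper and the lower bounds through the Fourier series
\begin{equation}\label{four}
\sum_{k=1}^\infty\frac{\sin^2(k\omega/2)}{k^2}=\frac{|\omega|(2\pi-|\omega|)}8,\qquad|\omega|\leq\pi .
\end{equation}

\begin{lem}\label{bands}
There is $K\geq1$ such that the following statements hold for $X\in\cX$ and $0<\omega_-<\omega_+\leq1/K$.

\textup{(i)} $|\langle B\rangle_{[0,\omega_+]}|\leq2\sigma(\omega_+\Var B_0)^{1/2}$.

\textup{(ii)} If $\E(B_k-B_0)^2\leq g^2k$ for $1\leq k\leq K/\omega_-$, where $g\geq0$, then
\[
|\langle B\rangle_{(\omega_-,\omega_+]}|\leq(1+\eps)\frac{\sigma g}\pi\Big(\ln\frac{\omega_+}{\omega_-}+K\Big).
\]

\textup{(iii)} Every test sequence satisfies $|\langle b\rangle_{(\omega_+,\pi]}|\leq\eps\nu/\omega_++K\sqrt\nu$.
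\end{lem}

\begin{proof}
For large $K$, we use \eqref{class} only at arguments that are at least $k_0$.

(i) Take $k=\lceil1/\omega_+\rceil$. On $|\omega|\leq\omega_+$ the first integrand in \eqref{spec} is at least $(2k/\pi)^2$. So $F\{|\omega|\leq\omega_+\}\leq4\sigma^2\omega_+$, and \eqref{CS} applies.

(ii) Take a small $\eta>0$, and put $k_1=\lceil\eta/\omega_+\rceil$ and $k_2=\lceil1/(\eta\omega_-)\rceil$. Let $\phi(\omega)$ be the part of the series \eqref{four} with $k_1\leq k\leq k_2$. On the set $I=\{\omega_-<|\omega|\leq\omega_+\}$,
\[
\phi(\omega)\geq\frac{\pi|\omega|}4-\frac{\omega^2}8-\frac{(k_1-1)\omega^2}4-\frac1{k_2}\geq\frac{\pi|\omega|}{4(1+\eps)},
\]
provided $\eta$ and $\omega_+$ are small in terms of $\eps$. Let $\Sigma=\sum_{k=k_1}^{k_2}1/k$, so that $\Sigma\leq\ln(\omega_+/\omega_-)+K$. Divide \eqref{spec} by $k^2$ and sum over $k_1\leq k\leq k_2$. This gives
\[
\int_I\frac{dF}{|\omega|}\leq(1+\eps)\frac{\sigma^2\Sigma}\pi,\qquad
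\int_I|\omega|\,dG\leq(1+\eps)\frac{g^2\Sigma}\pi .
\]
Now apply \eqref{CS}.

(iii) This part uses $X_t\geq0$. Let $\ell=\lceil\eps/(m\omega_+)\rceil$ and
\[
M_t=\max_{0\leq i<\ell}b_{t+i},\qquad \bar b_t=\frac1\ell\sum_{0\leq i<\ell}M_{t-i}.
\]
Then $b_t\leq\bar b_t\leq1$ and $\E(\bar b_0-b_0)\leq(\ell-1)\nu$. Since $\E b_0X_0\leq\E\bar b_0X_0$, we get $\Cov(b_0,X_0)\leq\Cov(\bar b_0,X_0)+\eps\nu/\omega_+$. Equivalently,
\[
\langle b\rangle_{(\omega_+,\pi]}\leq\langle\bar b\rangle_{(\omega_+,\pi]}+\langle\bar b-b\rangle_{[0,\omega_+]}+\eps\nu/\omega_+ .
\]
By (i), the second term on the right is at most $2\sigma(\omega_+\ell\nu)^{1/2}\leq K\sqrt\nu$.

For the first term, note that $(M_t-M_{t-1})^+\leq(b_{t+\ell-1}-b_{t+\ell-2})^+$, so $\nu(M)\leq\nu$. Let $n=\lceil2\pi/\omega_+\rceil$. For $|\omega|>\omega_+$ we have $|\sum_{k=1}^n\cos k\omega|\leq\pi/|\omega|\leq n/2$, so the average of $4\sin^2(k\omega/2)$ over $1\leq k\leq n$ is at least $1$. By \eqref{spec} and \eqref{vario}, the spectral mass of $M$ on $|\omega|>\omega_+$ is at most $2\nu n\leq16\nu/\omega_+$. Apply \eqref{CS} to $M$, taking for $\psi$ the transfer function of the moving average. The first term is then at most $(16\nu/\omega_+)^{1/2}v(\ell)^{1/2}/\ell\leq K\sqrt\nu$.

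The same argument for $1-b$ gives the opposite inequality.
\end{proof}

\begin{cor}\label{master}
There is $K$ with the following property. Let $X\in\cX$, $L\geq K$, $0<\eta\leq1/K$ and $b_*\in[0,1]$. If a test sequence satisfies $\E(b_k-b_0)^2\leq g^2k$ for $1\leq k\leq\eps^3L/\eta$, then
\[
|\Cov(b_0,X_0)|\leq(1+\eps)\frac{\sigma g}\pi\ln\frac1\eta+\eps L\nu+\eps\eta\,\E|b_0-b_*|+\frac KL .
\]
\end{cor}

\begin{proof}
Let $K_1$ be the constant of Lemma \ref{bands} for $\eps/2$. Split the frequencies at $\omega_-=K_1\eta/(\eps^3L)$ and $\omega_+=1/L$. The low frequencies contribute at most $2\sigma(\omega_-\E|b_0-b_*|)^{1/2}\leq\eps\eta\,\E|b_0-b_*|+K/L$. The high frequencies contribute at most $\eps L\nu/2+K_1\sqrt\nu\leq\eps L\nu+K/L$. For small $\eta$, part (ii) bounds the rest by the first term.
\end{proof}

\subsection{Pairwise independent inflow with a prescribed conditional mean}

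We now show that a small, slowly varying signal can be hidden in a pairwise independent inflow. Its spectral density may be almost as large as that of the inflow itself. Spectral densities are normalized by $\E\xi_0\xi_k=\frac1{2\pi}\int_{-\pi}^\pi e^{ik\omega}f(\omega)\,d\omega$.

\begin{lem}\label{embed}
There is $\gamma=\gamma(\eps,\mu)>0$ with the following property. Let $\xi$ be a centered stationary ergodic sequence on a probability space with $\sigma$-field $\cG$. Suppose that $|\xi_t|\leq\gamma$, and that $\xi$ has a spectral density $f$ with
\[
f(\omega)\leq(1-\eps)\sigma^2\quad(|\omega|\leq\gamma),\qquad f(\omega)\leq\gamma\quad(|\omega|>\gamma).
\]
Then, on an extension of the space, there is $X\in\cP$ such that
\begin{equation}\label{cond}
\E(X_t\mid\cG)=m+\xi_t,\qquad\Var(X_{t+1}+\dots+X_{t+k}\mid\cG)\leq3\sigma^2k .
\end{equation}
Each $X_t$ is a function of $\xi_t$ and of an auxiliary sequence independent of $\cG$.
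\end{lem}

\begin{proof}
Let $Q$ be the quantile function of $\mu$. We shall put $X_t=Q((Y_t-U_t)/q)$, where $Y_t\in\{1,\dots,q\}$ and the $U_t$ are uniform on $(0,1)$, independent of each other and of everything else. Put $z(i)=\E Q((i-U_0)/q)-m$ and $\sigma_q^2=q^{-1}\sum_iz(i)^2$. Since $\sigma_q\to\sigma$, we can fix $q$ and $\eta\in(0,1)$ with $(1-\eta)^2\sigma_q^2\geq(1-\eps)\sigma^2$. Extend $e_0=1$, $e_1=z/\sigma_q$ to an orthonormal basis $e_0,\dots,e_{q-1}$ for the uniform distribution on $\{1,\dots,q\}$. Below, $r$ and $r'$ range over $1,\dots,q-1$. Put
\[
\tau=\Big(2\sum_r\max|e_r|\Big)^{-1},\qquad\beta=\frac\pi{2\eta^2\tau^2}.
\]
Fix a multiple $n$ of $q$ with $(3\beta+2\beta^3)/n<\frac12$.

\textit{A negatively correlated sequence.} Let $Y'$ be the stationary concatenation of independent blocks of two equally likely kinds. A block of the first kind is one uniform symbol. A block of the second kind is a uniformly random arrangement of $n/q$ copies of each symbol. Blocks of the second kind occur at rate $1/(n+1)$. Over such a block, $e_r$ sums to $0$ and $e_re_{r'}$ sums to $n\mathbf 1_{r=r'}$. Hence, for $k\neq0$,
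\[
\E e_r(Y'_0)e_{r'}(Y'_k)=-\mathbf 1_{r=r'}\rho(k),\qquad\rho(k):=\frac{(n-|k|)^+}{n^2-1}.
\]
The function $\Phi(\omega)=\sum_{k\in\mathbb Z}\rho(k)e^{ik\omega}$ is a multiple of the Fej\'er kernel. It satisfies $0\leq\Phi\leq2$ and $\Phi(0)>1$. Take $\gamma$ so small that $\Phi\geq1$ on $[-\gamma,\gamma]$.

\textit{Correcting sequences.} Put
\[
d_r(k)=(1-\eta)^2\rho(k)-\mathbf 1_{r=1}\sigma_q^{-2}\E\xi_0\xi_k .
\]
The Fourier transform of $d_r$ lies between $-\gamma/\sigma_q^2$ and $2$. For small $\gamma$ we thus have $\sum_kd_r(k)^2\leq4$, and also $|d_r(k)|\leq3/n$. Define $C_r(0)=1$ and $C_r(k)=\sin(\beta d_r(k))$ for $k\neq0$. Since $|\sin x-x|\leq|x|^3/6$, the Fourier transform of $C_r$ is at least
\[
1-\beta\gamma/\sigma_q^2-3\beta/n-2\beta^3/n,
\]
which is positive for small $\gamma$. So there are independent centered stationary Gaussian sequences $(G_{r,t})_t$ with covariances $C_r$. By the arcsine formula,
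\[
\eta^2\tau^2\,\E(\operatorname{sign}G_{r,0}\operatorname{sign}G_{r,k})=d_r(k),\qquad k\neq0 .
\]

\textit{The inflow.} Take $Y'$, the Gaussian sequences and $\cG$ independent, and put
\[
\zeta_{r,t}=\tau\operatorname{sign}G_{r,t}+\mathbf 1_{r=1}\xi_t/(\eta\sigma_q).
\]
For small $\gamma$ we have $|\sum_r\zeta_{r,t}e_r|\leq1$. Given all these sequences, choose the $Y_t$ independently. With probability $1-\eta$ let $Y_t=Y'_t$. With probability $\eta$ draw $Y_t$ from the distribution $q^{-1}(1+\sum_r\zeta_{r,t}e_r(\cdot))$. Then $\E(e_r(Y_t)\mid\cG)=\mathbf 1_{r=1}\xi_t/\sigma_q$ and, for $t\neq t'$,
\begin{equation}\label{pair}
\E\big(e_r(Y_t)e_{r'}(Y_{t'})\mid\cG\big)=\mathbf 1_{r=r'=1}\,\sigma_q^{-2}(\xi_t\xi_{t'}-\E\xi_t\xi_{t'}).
\end{equation}
All these expressions have mean zero, so $(Y_t,Y_{t'})$ is uniform on $\{1,\dots,q\}^2$. Thus the $X_t$ are pairwise independent with distribution $\mu$, and the first relation in \eqref{cond} holds.

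By \eqref{pair}, $\Cov(X_t,X_{t'}\mid\cG)=-\E\xi_t\xi_{t'}$. The conditional probabilities of $Y_t$ are at most $2/q$, so $\Var(X_t\mid\cG)\leq2\sigma^2$. The conditional variance in \eqref{cond} is therefore at most $(2\sigma^2+\gamma^2)k-\Var(\xi_1+\dots+\xi_k)$, which is at most $3\sigma^2k$ for $\gamma\leq\sigma$.

Finally, the auxiliary sequence is mixing. Indeed, its independent components are an aperiodic regenerative sequence, Gaussian sequences with spectral densities, and i.i.d.\ variables. The product of an ergodic system and a mixing one is ergodic, so $X$ is ergodic.
\end{proof}

\subsection{Pulses and trains}

A \textit{pulse type} $i$ consists of numbers $a_i(N)\geq0$, $N=1,2,\dots$, which vanish for $N>N_i$, and of an integer $D_i>N_i$. Put
\[
R_i(t)=\sum_N\frac{a_i(N)}N\Big(1-\frac{|t|}N\Big)^+,\qquad h_i=\Big(1-\frac{N_i}{D_i}\Big)\sum_N\frac{a_i(N)}N .
\]
A pulse lasts $3D_i$ periods. Its \textit{peak} $T$ is uniform on $\{D_i+1,\dots,2D_i\}$. Let $S(t)=R_i(t-T)-\E R_i(t-T)$. A \textit{positive pulse} is the word $S(t)-S(t-1)$, $1\leq t\leq3D_i$, and a \textit{negative pulse} is its opposite. Since $\sum_tR_i(t)\leq N_iR_i(0)$,
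\begin{equation}\label{peak}
S(0)=S(3D_i)=0,\qquad S(T)\geq h_i .
\end{equation}

An \textit{episode} is a finite word made of zeros and of pulses with independent peaks. Suppose that countably many kinds of episodes are given, with rates per period such that together they occupy a fraction of time less than one. Fill the remaining time with episodes consisting of a single zero. Let $\xi$ be the stationary concatenation of independent episodes, whose kinds have probabilities proportional to their rates. Then $\xi$ is ergodic. Let $\lambda_i$ be the rate of pulses of type $i$, both signs being counted.

\begin{lem}\label{pulses}
There is $N_*=N_*(\eps,\mu)$ such that $\xi$ satisfies the conditions of Lemma \ref{embed} whenever $a_i(N)=0$ for $N<N_*$, $\sum_Na_i(N)/N^2\leq1/N_*$ for each $i$, and
\begin{equation}\label{budget}
\sum_i\lambda_ia_i(N)^2\leq(1-\eps)\frac{\sigma^2}{\pi^2}\quad\text{for every }N .
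\end{equation}
\end{lem}

\begin{proof}
Clearly $|\xi_t|\leq2/N_*$. The Fourier transform of $R_i(t)-R_i(t-1)$ has modulus $\sum_Na_i(N)\kappa_N(\omega)$, where
\[
\kappa_N(\omega)=\frac{2\sin^2(N\omega/2)}{N^2|\sin(\omega/2)|}.
\]
By \eqref{four}, $\sum_N\kappa_N(\omega)=x(\pi-x)/\sin x\leq\pi$, where $x=|\omega|/2$. Given their types, signs and starting times, the pulses are independent and centered. Centering does not increase the mean square of a Fourier transform. Hence $\xi$ is centered and has a spectral density
\[
f(\omega)\leq\sum_i\lambda_i\Big(\sum_Na_i(N)\kappa_N(\omega)\Big)^2
\leq\pi\sum_{N\geq N_*}\kappa_N(\omega)\sum_i\lambda_ia_i(N)^2 .
\]
This is at most $(1-\eps)\sigma^2$ everywhere. For large $N_*$ it is at most $\gamma$ on $|\omega|>\gamma$.
\end{proof}

We mostly use the \textit{standard type} with parameters $(h,\Lambda)$, defined by
\[
a(N)=h/\Lambda\quad\text{for }h\leq N\leq he^{\Lambda-\sqrt\Lambda},\qquad D=\big\lceil\Lambda he^{\Lambda-\sqrt\Lambda}\big\rceil,
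\]
with $a(N)=0$ for other $N$. As $h,\Lambda\to\infty$, its height in \eqref{peak} is asymptotic to $h$, and the first two conditions of Lemma \ref{pulses} hold. Condition \eqref{budget} allows this type, when used alone, the rate
\begin{equation}\label{rate}
\lambda(h,\Lambda)=(1-\eps)\frac{\sigma^2\Lambda^2}{\pi^2h^2}.
\end{equation}

A \textit{train} is an episode of $2\lceil1/\eps\rceil+1$ consecutive pulses of one type with alternating signs. By \eqref{bal},
\begin{equation}\label{path}
\sum_{t_1<t\leq t_2}w_t\geq\sum_{t_1<t\leq t_2}(X_t-u_t)-(L-L_{t_1}),\qquad
\sum_{t_1<t\leq t_2}s_t\geq\sum_{t_1<t\leq t_2}(u_t-X_t)-L_{t_1}.
\end{equation}
Apply this between successive peaks, and use \eqref{cond} and \eqref{peak}. For any releases with $|u_t-m|\leq\delta$, the trains of type $i$ contribute at least
\begin{equation}\label{train}
\tfrac12(1-\eps)\lambda_i(2h_i-L-6\delta D_i)^+
\end{equation}
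to the long-run mean shortage, and the same amount to the long-run mean overflow. Here all pulses of type $i$ are assumed to lie in trains. Contributions of different types add, since they occur in disjoint periods.

\section{Asymptotic theorems for the damage rates $p_1$ and $p_2$}\label{damage}

\subsection{The worst inflow for a given dam}

\begin{thm}\label{const}
Let $u_t\equiv m+\theta$, where $L\to\infty$ and $\theta\to0$, and put $\Lambda=\ln\min\{L,1/|\theta|\}$. Then
\[
\sup_{\cX}\min(p_1,p_2)\sim\sup_{\cP}\min(p_1,p_2)\sim\frac{\sigma^2\Lambda^2}{2\pi^2L}.
\]
\end{thm}

\begin{proof}
Apply Corollary \ref{master} to the sequence of Lemma \ref{dual}, with $\eta=e^{-\Lambda}$, $b_*=0$ and $g^2=2\nu$. Since $\eta\,\E b_0\leq|\theta|\,\E b_0+1/L$,
\[
\min(p_1,p_2)\leq(1+\eps)\frac{\sigma\Lambda}\pi\sqrt{2\nu}-(1-\eps)L\nu+\frac KL
\leq\frac{(1+\eps)^2}{1-\eps}\cdot\frac{\sigma^2\Lambda^2}{2\pi^2L}+\frac KL .
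\]

For the lower bound, use trains of the standard type $(L,\Lambda)$, with pulses at the rate \eqref{rate}. Since $e^\Lambda\leq L$, they occupy the fraction $O(\Lambda^3e^{-\sqrt\Lambda})$ of time. Lemmas \ref{embed} and \ref{pulses} give an inflow in $\cP$. If $\delta\leq e^{-\Lambda}$, then $\delta D=o(L)$. So by \eqref{train}, under any releases within $e^{-\Lambda}$ of $m$, both damage rates are at least
\begin{equation}\label{low}
\big((1-\eps)^2-o(1)\big)\frac{\sigma^2\Lambda^2}{2\pi^2L}.
\end{equation}
This covers $u_t\equiv m+\theta$. Let $\eps\to0$.
\end{proof}

Thus a safety margin $\theta$ in the release lowers the worst overflow only through its logarithm.

\subsection{A single inflow and a growing dam}

In \cite{Ab07,Ab09} the input is fixed while $L$ grows. The squared logarithm can then be reached along a subsequence, but not for all $L$. The reason is that different capacities compete for the same frequencies.

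\begin{thm}\label{fixed}
Let $X$ be stationary and non-negative, with mean $m$, finite variance and $\limsup v(k)/k\leq\sigma^2$. Let $u_t\equiv m$. Then
\begin{equation}\label{twolaws}
\limsup_{L\to\infty}\frac{Lp(L)}{\ln^2L}\leq\frac{\sigma^2}{2\pi^2},\qquad
\liminf_{L\to\infty}\frac{Lp(L)}{\ln L}\leq\frac{3\sigma^2}{2\pi^2}.
\end{equation}
Neither constant can be decreased, even for $X\in\cP$.
\end{thm}

\begin{proof}
After an arbitrarily small increase of $\sigma$ and a suitable choice of $k_0$, we have $X\in\cX$. The first inequality then follows from Theorem \ref{const}.

\textit{The second inequality.} Fix an integer $r\geq2$, and put $\varrho=2^{1/r}$ and $z_i=\varrho^i$. Define ranges of capacities and of frequencies by
\[
E_i=[e^{z_i},e^{z_{i+1}}),\qquad I_l=(e^{-z_{l+1}},e^{-z_l}] .
\]
Let $b^L$ be the sequence of Lemma \ref{dual}, and let $\nu_L=\nu(b^L)$. Let $i_0$ be large, $i\geq i_0$ and $L\in E_i$. By Lemma \ref{bands}(iii), the frequencies above $e^{-z_i}$ contribute at most $2\eps L\nu_L+K/L$ to $\Cov(b^L_0,X_0)$. By part (i), those up to $e^{-z_{i+r+1}}\leq L^{-2}$ contribute at most $2\sigma/L$. Hence
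\begin{equation}\label{eachL}
p(L)+(1-2\eps)L\nu_L\leq\sum_{l=i}^{i+r}\langle b^L\rangle_{I_l}+K/L .
\end{equation}
From now on restrict $i$ to $i_0\leq i\leq n$, and put
\begin{gather*}
U=\sum_iz_i^{-2}\int_{E_i}p(L)\,dL,\qquad V_i=z_i^{-2}\int_{E_i}L\nu_L\,dL,\qquad V=\sum_iV_i,\\
B^l=\sum_{l-r\leq i\leq l}z_i^{-2}\int_{E_i}b^L\,dL .
\end{gather*}
The series $\sum z_i^{-2}(z_{i+1}-z_i)$ converges. So integration of \eqref{eachL} gives, as $n\to\infty$,
\begin{equation}\label{sumL}
U+(1-2\eps)V\leq\sum_{l=i_0}^{n+r}\langle B^l\rangle_{I_l}+O(1).
\end{equation}

Expand $\E(B^l_k-B^l_0)^2$ as twice an integral over pairs $L'<L$. By \eqref{vario}, the mean product of the increments of $b^{L'}$ and $b^L$ is at most $2k\nu_L$. For $L\in E_i$ and large $i_0$, the total weight of the capacities $L'<L$ in $B^l$ is at most $z_i^{-2}(\varrho^2L+4e^{z_{i-1}})\leq\varrho^3z_i^{-2}L$. Therefore
\[
\E(B^l_k-B^l_0)^2\leq g_l^2k,\qquad g_l^2:=4\varrho^3\sum_{l-r\leq i\leq l}z_i^{-2}V_i .
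\]
For large $i_0$, Lemma \ref{bands}(ii) now gives $\langle B^l\rangle_{I_l}\leq(1+2\eps)\sigma g_l(z_{l+1}-z_l)/\pi$. Summing a geometric progression, we find
\[
\sum_lg_l^2(z_{l+1}-z_l)^2=4(\varrho-1)A_\varrho V,\qquad A_\varrho:=\frac{\varrho^3(4\varrho^2-1)}{\varrho+1}.
\]
By the Cauchy--Schwarz inequality, the sum in \eqref{sumL} is at most
\[
2(1+2\eps)\frac\sigma\pi\big((n+r)(\varrho-1)A_\varrho V\big)^{1/2}.
\]
Maximization over $V$ yields
\[
U\leq\frac{(1+2\eps)^2}{1-2\eps}\cdot\frac{\sigma^2}{\pi^2}A_\varrho(\varrho-1)n+O(1).
\]
If $Lp(L)\geq C\ln L$ for all large $L$, then $U\geq C(\varrho-1)n-O(1)$. Let $n\to\infty$, then $\eps\to0$ and $r\to\infty$. Since $A_\varrho\to\frac32$, we obtain $C\leq3\sigma^2/(2\pi^2)$.

\textit{Sharpness of the first constant.} Take the capacities $L=\exp(3^i)$, $i\geq i_0$. For each of them use the trains from the proof of Theorem \ref{const}, with $\Lambda=\ln L$. The corresponding $a_i$ are supported in the disjoint intervals $[L,L^2]$, so \eqref{budget} holds. For large $i_0$ the fractions of time sum to less than one. Thus one inflow in $\cP$ satisfies \eqref{low} along this sequence.

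\textit{Sharpness of the second constant.} Now let $z_i=\eps i$, $i\geq i_0$, and $C=(1-2\eps)3\sigma^2/(2\pi^2)$. Use trains of the types
\[
a_i(N)=\frac{2e^{z_i}\ln N}{3z_i^2}\quad(z_i\leq\ln N\leq2z_i-\sqrt{z_i}),\qquad D_i=\lceil z_iN_i\rceil,
\]
with pulses at the rates $\lambda_i=C\eps z_ie^{-2z_i}$. Then $h_i\sim e^{z_i}$, $\sum_Na_i(N)/N^2=O(1/z_i)$ and $\sum_i\lambda_iD_i<\infty$. With $z=\ln N\to\infty$,
\[
\sum_i\lambda_ia_i(N)^2\leq\frac49Cz^2\sum_{z/2\leq z_i\leq z}\frac\eps{z_i^3}\longrightarrow\frac23C=(1-2\eps)\frac{\sigma^2}{\pi^2}.
\]
So Lemma \ref{pulses} applies for large $i_0$. By \eqref{train}, for large $L$,
\[
p(L)\geq\frac{1-\eps}2\,C\ln\frac L2\,\sum_i\eps\varphi(z_i),\qquad\varphi(z):=\big((2-\eps)e^z-L\big)^+e^{-2z}.
\]
The integral and the total variation of $\varphi$ both equal $(2-\eps)^2/(2L)$. So the Riemann sum is at least $(1-\eps)(2-\eps)^2/(2L)$. Hence $\liminf Lp(L)/\ln L\geq(1-\eps)^3C$, and $\eps$ is arbitrary.
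\end{proof}

\section{Asymptotic theorem for the distribution of the level}\label{level}

The water costs require a bound on how far the level strays. For $\theta>0$ put
\[
W_t^\pm=\sup_{k\geq0}\sum_{t-k<i\leq t}\big(\pm(X_i-m)-\theta\big).
\]
Here $W^+$ is the content of an infinite dam with release $m+\theta$. It is also the waiting time in a queue with service times $X_t$ and interarrival time $m+\theta$. Similarly, $W^-$ is the unfilled volume of a bottomless dam with release $m-\theta$. For independent inflows, the heavy-traffic approximation to both tails is $\exp(-2\theta x/\sigma^2)$ \cite{Ki2}.

\begin{thm}\label{tail}
As $\theta\downarrow0$, for either sign and uniformly in $x>0$,
\[
\sup_{\cX}\Prob\{W_0^\pm>x\}\sim\sup_{\cP}\Prob\{W_0^\pm>x\}\sim\min\Big\{1,\frac{\sigma^2\ln^2\theta}{4\pi^2\theta x}\Big\}.
\]
\end{thm}

\begin{proof}
Put $\Lambda=\ln(1/\theta)$ and $x_0=\sigma^2\Lambda^2/(4\pi^2\theta)$. By monotonicity in $x$, it suffices to treat $x\geq x_0$. Write $W=W^\pm$.

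\textit{Upper bound.} The averages of $X$ converge to $m$ almost surely, by the ergodic theorem and \eqref{class}. So $W$ is finite, and its zeros divide time into finite busy periods. Call $t$ \textit{high} if $W_t>x$. Fix an integer $r\geq1$. Consider a busy period that follows a zero at $t_0$ and contains at least $r$ high times. On it, let $b$ be the average of the indicators of $(t_0,t]$ over the last $r$ high times $t$. Put $b=0$ elsewhere.

The rate of such busy periods is $\nu=\nu(b)$. Over each of them, the sum of $b_t(\pm(X_t-m)-\theta)$ is an average of high values of $W$, and so exceeds $x$. By the ergodic theorem,
\begin{equation}\label{busy}
x\nu+\theta\,\E b_0\leq|\Cov(b_0,X_0)| .
\end{equation}
Let $\nu_1$ be the value of $\nu$ for $r=1$. Every busy period has at most $r-1$ high times with $b_t<1$, so
\begin{equation}\label{count}
\Prob\{W_0>x\}\leq\E b_0+(r-1)\nu_1 .
\end{equation}

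We apply Corollary \ref{master} to \eqref{busy} twice, with $L=x$, $\eta=\theta$ and $b_*=0$. First take $r=1$, $\eps=\frac14$ and $g^2=2\nu_1$. This gives $\nu_1\leq C_1\Lambda^2/x^2$, where $C_1$ depends only on the fixed data.

Next let $\eps$ be arbitrary and $r=\lceil\eps x/\theta\rceil$. The sequence $b$ decreases by at most $1/r$ per period. By \eqref{vario}, $\E(b_k-b_0)^2\leq(1+k/r)\nu k$, so we may take $g=(1+\eps)\sqrt\nu$. Then
\[
(1-\eps)\theta\,\E b_0\leq(1+\eps)^2\frac{\sigma\Lambda}\pi\sqrt\nu-(1-\eps)x\nu+\frac Kx
\leq\frac{(1+\eps)^4}{1-\eps}\cdot\frac{\sigma^2\Lambda^2}{4\pi^2x}+\frac Kx .
\]
Also $(r-1)\nu_1\leq\eps C_1\Lambda^2/(\theta x)$. So \eqref{count} is at most $(1+O(\eps)+o(1))x_0/x$.

\textit{Lower bound.} Let $h=2(1+\eps)x$. Use episodes of length $n=\lfloor x/\theta\rfloor$ at the rate $\lambda=\lambda(h,\Lambda)$. Each consists of one pulse of the standard type $(h,\Lambda)$, followed by zeros. The pulse is negative for $W^+$ and positive for $W^-$, and its length is $o(n)$. The episodes occup the fraction
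\[
\lambda n\sim(1-\eps)(1+\eps)^{-2}x_0/x<1
\]
of time. Let $t$ lie in an episode, after the end of its pulse. For small $\theta$, the sum of $\pm\xi$ from the peak to $t$ exceeds $(2+\eps)x$, by \eqref{peak}. The drift takes away at most $\theta n\leq x$. By \eqref{cond}, the sum of $X-m-\xi$ over this interval has conditional mean zero and conditional variance at most $3\sigma^2x/\theta=o(x^2)$. By Chebyshev's inequality, $W_t>x$ with conditional probability $1-o(1)$. Hence $\Prob\{W_0>x\}\geq(1-o(1))\lambda n$. Let $\eps\to0$.
\end{proof}

In particular, for fixed $q\in(0,1)$ and small $\theta$, the least $x$ that guarantees $\Prob\{W_0^-> x\}\leq q$ throughout $\cX$ is asymptotic to $\sigma^2\ln^2\theta/(4\pi^2\theta q)$. This has the shape of the Gould--Dincer formula $z_q^2\sigma^2/(4\theta)$ \cite{MPVP}, with the normal quantile $z_q$ replaced by $|\ln\theta|/(\pi\sqrt q)$.

Kingman's bound $\E W_0^+\leq\sigma^2/(2\theta)$ \cite{Ki1} has no counterpart at all. For related failures under dependence, see \cite{DR,Sz}.

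\begin{cor}
There are $X\in\cP$ and $\theta_0>0$ such that $\E W_0^+=\infty$ for all $0<\theta\leq\theta_0$.
\end{cor}

\begin{proof}
Fix small $\eps$ and $\theta=\theta_0$. Use simultaneously the episodes of the last proof for $x_i=x_0\theta_0^{-2i}$, $i\geq1$. Their functions $a_i$ have disjoint supports, and their fractions of time sum to less than one. Thus $\Prob\{W_0^+>x_i\}\geq x_0/(2x_i)$ for all $i$, and the mean is infinite. Decreasing $\theta$ only increases $W^+$.
\end{proof}

\section{Objective function}\label{objective}

\subsection{The two-rate rule}

Let $0<y\leq\frac12$, $\delta>0$ and $Z_t=L_t-(1-y)L$. The \textit{two-rate rule with freeboard $y$} releases $u_t=m+\delta$ if $Z_{t-1}>0$, and $u_t=m-\delta$ otherwise.

By a \textit{stationary regime} of this rule we mean a stationary process $(X_t,L_t,u_t)$ that satisfies \eqref{bal}, $|u_t-m|=\delta$ and $Z_{t-1}(u_t-m)\geq0$. These conditions are closed. The time averages of the shifted laws of the controlled process are tight, and $s_t$, $w_t$ are uniformly integrable. Passing to a weak limit along a sequence that attains the upper limit in \eqref{obj}, we see that $J$ equals its value in some stationary regime.

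\begin{prop}\label{upper}
Fix $0<y\leq\frac12$. Let $L\to\infty$, $\delta\downarrow0$ and $\Lambda=\ln(1/\delta)$. Uniformly over $X\in\cX$ and over stationary regimes,
\begin{equation}\label{two}
(1-2y)p_1+2yp_2\leq(1+o(1))\frac{\sigma^2\Lambda^2}{2\pi^2L}.
\end{equation}
If moreover $\delta L/\Lambda^2\to\infty$ and $c$ is non-increasing, then $\E c(L_t/L)\leq c(1-y)+o(1)$.
\end{prop}

\begin{proof}
\textit{The test sequence.} Put $b_*=1-2y$ and $r=\lceil\eps L/\delta\rceil$. Let $\tau\geq t$ be the first period with damage. If there is none, put $b_t=b_*$. If $\tau$ is an overflow, let $n_t$ be the number of periods in $(t,\tau]$ with release $m-\delta$, and put
\[
b_t=b_*+2y(1-n_t/r)^+ .
\]
If $\tau$ is a shortage, let $n_t$ be the number of periods in $(t,\tau]$ with release $m+\delta$, and put
\[
b_t=b_*-b_*(1-n_t/r)^+ .
\]
Thus $b_t=1$ at an overflow and $b_t=0$ at a shortage.

Call the step from $t$ to $t+1$ \textit{fast} if there is damage at $t$, and \textit{slow} otherwise. A slow step moves $b$ by at most $1/r$, and only away from $b_*$. An upward slow step requires $u_{t+1}=m-\delta$, and a downward one requires $u_{t+1}=m+\delta$. So slow steps satisfy $Z_t(b_t-b_{t+1})\geq0$.

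Let $\psi(x)=(1-y)x^++yx^-$. Put $\gamma_t=\psi(b_{t+1}-b_t)$ for a fast step and $\gamma_t=0$ for a slow one, and let $\Gamma=\E\gamma_0$. For a fast step, $Z_t(b_t-b_{t+1})=L\gamma_t$. Hence
\begin{equation}\label{gain}
\E Z_0(b_0-b_1)\geq L\Gamma .
\end{equation}
The sequence $|b_t-b_*|$ is stationary, and a slow step increases it by the size of the step. So the mean variation due to slow steps does not exceed that due to fast ones. Since $\psi(x)\geq y|x|$, it follows that $\nu\leq\Gamma/y$.

\textit{The covariance.} Suppose that $(b_t-b_*)(u_t-m)<0$. We claim that $|b_t-b_*|\leq r|b_t-b_{t-1}|$. If the preceding step is slow, this holds because $n_{t-1}=n_t+1\leq r$. If it is fast, then $Z_{t-1}(u_t-m)\geq0$ forces $b_{t-1}$ to be the endpoint of $[0,1]$ on the other side of $b_*$, and the claim again holds. Consequently, since $r\leq2\eps L/\delta$,
\[
\E(b_0-b_*)(u_0-m)\geq\delta\,\E|b_0-b_*|-8\eps L\nu .
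\]
Multiply \eqref{bal} by $b_t-b_*$, take expectations and use \eqref{gain}. We obtain
\begin{equation}\label{covtwo}
\Cov(b_0,X_0)\geq(1-2y)p_1+2yp_2+L\Gamma+\delta\,\E|b_0-b_*|-8\eps L\nu .
\end{equation}

\textit{The increments.} Let $\chi(x)=(b_*-x)^+$. For $e\in\{0,1\}$ and $x\in[0,1]$,
\begin{equation}\label{interp}
(x-e)^2\leq2\psi(x-e)+\chi(x)-\chi(e).
\end{equation}
Indeed, the right side is the piecewise linear interpolant of the convex left side at the points $0$, $b_*$, $1$. Put $d_t=2\gamma_t+\chi(b_{t+1})-\chi(b_t)$. Then $d_t\geq0$: for fast steps this follows from \eqref{interp}, and for slow steps from their direction. Also $\E d_t=2\Gamma$.

Suppose that there is damage in $[0,k)$, and let $\tau$ be its first period. Then $b_\tau\in\{0,1\}$ and $|b_\tau-b_0|\leq k/r$. Since $\psi$ is subadditive, \eqref{interp} gives
\[
\sum_{t=0}^{k-1}d_t\geq\sum_{t=\tau}^{k-1}d_t\geq2\psi(b_k-b_\tau)-\frac{2k}r+\chi(b_k)-\chi(b_\tau)\geq(b_k-b_0)^2-\frac{4k}r .
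\]
If there is no damage in $[0,k)$, then $(b_k-b_0)^2\leq k/r$. In either case,
\[
(b_k-b_0)^2-\sum_{t=0}^{k-1}d_t\leq\min\Big\{\frac{4k}r,(b_k-b_0)^2\Big\}\leq2\sqrt{k/r}\,|b_k-b_0| .
\]
By \eqref{vario}, for $k\leq\eps^3L/\delta$,
\[
\E(b_k-b_0)^2\leq(2\Gamma+4\eps\nu)k\leq2(1+2\eps/y)\Gamma k .
\]
Combine \eqref{covtwo} with Corollary \ref{master} for $\eta=\delta$. This gives
\[
(1-2y)p_1+2yp_2\leq(1+\eps)\frac{\sigma\Lambda}\pi\sqrt{2(1+2\eps/y)\Gamma}-(1-9\eps/y)L\Gamma+\frac KL .
\]
Maximize over $\Gamma$ and let $\eps\to0$ to get \eqref{two}.

\textit{The water costs.} Suppose that $Z_0<0$. While $Z$ is negative there is no overflow, and the next release is $m-\delta$. As $Z$ is bounded and the averages of $X$ tend to $m$, there is a last $t_0<0$ with $Z_{t_0}\geq0$. Summing \eqref{bal} over $(t_0,0]$ gives $-Z_0\leq W_0^-+2\delta$, where $W^-$ is taken with $\theta=\delta$. By Theorem \ref{tail},
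\[
\Prob\{Z_0<-\eps L\}=O\big(\Lambda^2/(\eps\delta L)\big)\to0 .
\]
The last assertion follows, because $c$ is continuous and non-increasing.
\end{proof}

\subsection{A lower bound for all rules}

Fix $j_1,j_2>0$, and put
\begin{equation}\label{Psi}
\bar y=\frac{j_2}{2(j_1+j_2)},\qquad\Psi(y)=c(1-y)+\frac{\sigma^2j_2}{4\pi^2y}\quad(0<y\leq\bar y).
\end{equation}
If $c$ is convex, then $\Psi$ is strictly convex and tends to infinity at $0$. So it has a unique minimizer $y^*\in(0,\bar y]$.

\begin{prop}\label{lower}
Let $c$ be convex and non-increasing. Let $\delta\downarrow0$, $\Lambda=\ln(1/\delta)$, $\delta L/\Lambda^2\to\infty$ and $J_i=j_iL/\Lambda^2$. Then there are inflows in $\cP$ for which $J\geq\Psi(y^*)-o(1)$, uniformly over all rules.
\end{prop}

\begin{proof}
Put $A=\sigma^2j_2/(4\pi^2)$. The function $y\mapsto c(1-y)$ is convex and non-decreasing. By the optimality of $y^*$, it has at $y^*$ a subgradient of the form $\alpha A/y^{*2}$, where $0\leq\alpha\leq1$, and $\alpha=1$ unless $y^*=\bar y$. Therefore
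\begin{equation}\label{tangent}
c(1-y)+\frac{\alpha A}{y^{*2}}(2y^*-y)+(1-\alpha)\frac A{\bar y}\geq\Psi(y^*),\qquad0\leq y\leq1 .
\end{equation}

Use two kinds of episodes. The first is a single positive pulse of the standard type $(2y^*L,\Lambda)$, at the rate $\lambda_1=\alpha\lambda(2y^*L,\Lambda)$. The second is a train of the standard type $(L,\Lambda)$, with pulses at the rate $(1-\alpha)\lambda(L,\Lambda)$. Condition \eqref{budget} holds. Since $e^\Lambda\leq L$, the episodes occupy a fraction $o(1)$ of time. For both types $\delta D=o(L)$.

By \eqref{train}, the trains cost at least
\[
(1-\alpha)(j_1+j_2)\frac{\sigma^2}{2\pi^2}-O(\eps)-o(1)=(1-\alpha)\frac A{\bar y}-O(\eps)-o(1)
\]
per period.

The single pulses cannot be foreseen. Let $E_t$ be the event that one starts in period $t+1$, so that $\Prob(E_t)=\lambda_1$. Given that an episode ends at $t$, the kind of the next one is independent of the past of $\xi$, of the auxiliary sequence of Lemma \ref{embed}, and of the operator's randomization. Hence it is independent of $L_t$. The total rate of episodes, including single zeros, is $1-o(1)$. So the next episode is a single pulse with probability $(1+o(1))\lambda_1$. With $y_t=1-L_t/L$, we get
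\[
\E(y_t;E_t)\leq(1+o(1))\lambda_1\E y_t .
\]
Apply \eqref{path} from the start of the pulse to its peak, and use \eqref{cond} and \eqref{peak}. The expected overflow during a single pulse starting at $t+1$, counted on the event $E_t$, is at least $\lambda_1L(2y^*-\E y_t-o(1))$. Moreover, $J_2\lambda_1L=(1-\eps)\alpha A/y^{*2}$.

Add the two damage costs, which arise in disjoint periods, to the water cost $\E c(1-y_t)$, and average over $t$. By \eqref{tangent}, $J\geq\Psi(y^*)-O(\eps)-o(1)$. Finally, let $\eps$ tend to zero slowly.
\end{proof}

\section{A solution to the control problem and its properties}\label{solution}

Define
\[
\overline J=\inf_{\text{rules}}\ \sup_{X\in\cX}J,\qquad\underline J=\sup_{X\in\cP}\ \inf_{\text{rules}}J .
\]
In $\overline J$ the operator knows only \eqref{class}. In $\underline J$ the inflow is pairwise independent with the given marginal distribution, and the operator knows its whole law. Clearly $\underline J\leq\overline J$.

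We begin with the scaling of the costs used in \cite{Ab07,Ab09}.

\begin{thm}\label{orig}
Let $J_i=j_iL$ with $j_1,j_2>0$, and let $c$ be continuous. Let $L\to\infty$ and $\delta\to0$, $\delta\geq0$, and put $\Lambda=\ln\min\{L,1/\delta\}$. Then
\[
\overline J\sim\underline J\sim(j_1+j_2)\frac{\sigma^2\Lambda^2}{2\pi^2}.
\]
This value is attained asymptotically by $u_t\equiv m$ if $\delta\leq1/L$, and by the two-rate rule with freeboard $\bar y$ if $\delta>1/L$.
\end{thm}

\begin{proof}
The water costs are bounded, while $\Lambda\to\infty$. The lower bound is \eqref{low}. The upper bound follows from Theorem \ref{const} if $\delta\leq1/L$. Otherwise it follows from \eqref{two}, since $2\bar y=j_2/(j_1+j_2)$.
\end{proof}

The bound \eqref{low} holds for arbitrary releases in $[m-\delta,m+\delta]$. So even a perfect forecast would leave the leading term in Theorem \ref{orig} unchanged.

The main theorem concerns the scaling in which damage and water costs have the same order.

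\begin{thm}\label{main}
Let $c$ be continuous, convex and non-increasing, and let $j_1,j_2>0$. Let $\delta\downarrow0$, $\delta L/\ln^2\delta\to\infty$ and $J_i=j_iL/\ln^2\delta$. Then
\[
\lim\overline J=\lim\underline J=\min_{0<y\leq\bar y}\Big[c(1-y)+\frac{\sigma^2j_2}{4\pi^2y}\Big],\qquad\bar y=\frac{j_2}{2(j_1+j_2)}.
\]
The minimum is attained at a unique point $y^*$, and the two-rate rule with freeboard $y^*$ is asymptotically minimax.
\end{thm}

\begin{proof}
For $y\leq\bar y$ we have $j_1\leq j_2(1-2y)/(2y)$, and hence
\[
j_1p_1+j_2p_2\leq\frac{j_2}{2y}\big((1-2y)p_1+2yp_2\big).
\]
By Proposition \ref{upper}, the two-rate rule with freeboard $y$ has $J\leq\Psi(y)+o(1)$, uniformly over $\cX$. Take $y=y^*$. Proposition \ref{lower} gives $\underline J\geq\Psi(y^*)-o(1)$.
\end{proof}

The solution involves the inflow only through $m$ and $\sigma^2$, and does not depend on $\mu$. The next statement shows when the water costs move it.

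\begin{cor}\label{slope}
Under the assumptions of Theorem \ref{main}, $y^*=\bar y$ if and only if the right derivative of $c$ satisfies
\[
-c'_+(1-\bar y)\leq\frac{\sigma^2(j_1+j_2)^2}{\pi^2j_2}.
\]
Otherwise $y^*<\bar y$, and $y^*$ is unaffected by small changes of $j_1$.
\end{cor}

\begin{proof}
The inequality says that the left derivative of $\Psi$ at $\bar y$ is non-positive. The constant $j_1$ enters \eqref{Psi} only through $\bar y$.
\end{proof}

The proof of Proposition \ref{lower} explains the two cases. Trains fill and empty the dam wherever its level happens to be, so no choice of freeboard helps against them. Single floods become more harmful than trains once the freeboard is below $\bar y$. Only then does the operator have to trade water costs against damage.

\section{Example of linear costs}\label{linear}

Let $c(x)=\overline c-(\overline c-\underline c)x$ with $\Delta=\overline c-\underline c\geq0$, as in Section 7 of \cite{Ab09}. Put $\Delta_0=\sigma^2(j_1+j_2)^2/(\pi^2j_2)$. In the regime of Theorem \ref{main} the solution is explicit. If $\Delta\leq\Delta_0$, then
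\[
y^*=\frac{j_2}{2(j_1+j_2)},\qquad\lim\overline J=\underline c+\frac{j_2\Delta}{2(j_1+j_2)}+\frac{\sigma^2(j_1+j_2)}{2\pi^2}.
\]
If $\Delta>\Delta_0$, then
\[
y^*=\frac\sigma{2\pi}\sqrt{\frac{j_2}\Delta},\qquad\lim\overline J=\underline c+\frac\sigma\pi\sqrt{j_2\Delta}.
\]
Table \ref{tab} gives these quantities for $\sigma=j_1=j_2=\underline c=1$, where $\Delta_0\approx0.405$. They are limits, and the asymptotics are in terms of $\ln(1/\delta)$, so they need not be accurate for moderate $\delta$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{c|c|c}\hline
Slope $\Delta$ & Freeboard $y^*$ & Limiting minimax cost\\ \hline
0 & 0.250 & 1.101\\
0.2 & 0.250 & 1.151\\
0.4 & 0.250 & 1.201\\
0.6 & 0.205 & 1.247\\
1 & 0.159 & 1.318\\
2 & 0.113 & 1.450\\
4 & 0.080 & 1.637\\ \hline
\end{tabular}
\medskip
\caption{The minimax solution for linear water costs}\label{tab}
\end{center}
\end{table}

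\end{document}
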